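# Distributed Conformal Prediction via Linear Summaries: Tight Dimension Bounds under Coverage for Every Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

In histogram-based distributed conformal prediction (H-DCP), devices quantize their calibration scores to $M$ levels and average their $M$-dimensional histograms by consensus. We determine how far this vector can be shortened when the histogram is replaced by an arbitrary, possibly random, linear summary that is averaged once. Coverage must hold for every value of the random seed. The threshold must be within $\varepsilon$ of the ideal quantile level with probability $1/2$. For a fixed coverage target, small $\varepsilon$, a sufficiently small worst-case consensus error and enough calibration data, the optimal dimension is
$$\Theta\big(\min\{M,\ \varepsilon^{-1}\log^2(2+\varepsilon M)\}\big).$$
The dyadic Count-Min sketch attains this order. The main result is the lower bound, which allows arbitrary decoders. It also shows that the dyadic Count-Min sketch has optimal dimension, up to a constant factor, among linear rank sketches that err on one side only. The proof hides the two factors of a nonnegative low-rank matrix behind exponential noise on a pair of dual cones.

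## 1. Introduction

### 1.1. Context and Motivation

Conformal prediction (CP) turns a pre-trained model into a set predictor with distribution-free coverage by thresholding its scores at an empirical quantile (Vovk et al., 2005). When the calibration data are held by many devices, computing this quantile requires communication. Protocols for a star topology were given by Humbert et al. (2023), Lu et al. (2023) and Zhu et al. (2024).

Wen et al. (2025) introduced two protocols for general graphs. Quantile-based distributed CP (Q-DCP) sends one number per iteration, but its coverage depends on correctly chosen hyperparameters. H-DCP has no such dependence, but it sends $M$ numbers per iteration. This is costly, because a quantizer that does not know where the scores concentrate needs many levels.

Consensus can average any linear function of the histogram, so one may try a short random sketch instead. The seed of the sketch is then a new hyperparameter. To retain the advantage of H-DCP, an unlucky seed should be allowed to enlarge the prediction sets but never to invalidate them. We ask how short the summary can be under this requirement.

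### 1.2. Main Contributions

Let $L=\lceil\log_2(2+\varepsilon M)\rceil$. The contributions are as follows.

1. We prove that every linear summary with coverage for every seed and quantile slack $\varepsilon$ has dimension $\Omega(\min\{M,L^2/\varepsilon\})$ (Theorem 5.3). The coverage target is fixed and $\varepsilon$ is below a constant. The scheme must tolerate a consensus error $\Delta>0$, and the sample size is at least $2\Delta^{-2}\ln(2M/\varepsilon)$.
2. We verify that the dyadic Count-Min sketch of Cormode and Muthukrishnan (2005) matches this bound when $\Delta$ is at most of order $\varepsilon/L$ and the sample is large enough (Theorem 4.1). In this class, the message length of H-DCP is therefore order-optimal exactly when $\varepsilon M=O(1)$.
3. We prove a rank lower bound for nonnegative matrices that approximate an order relation on average (Proposition 5.2). It needs no upper bound on the entries. It gives the same tight dimension for one-sided linear rank sketches, even with exact arithmetic (Corollary 5.4).

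The lower bound concerns summaries that are linear in the histogram and chosen before the data are seen. It does not cover adaptive protocols such as Q-DCP, or nonlinear summaries such as the t-digests used by Wen et al. (2026). The constants are not optimized.

### 1.3. Notations

We write $[M]=\{1,\dots,M\}$. For a probability vector $p$ on $[M]$, let $F_p(x)=\sum_{y\le x}p(y)$ and $q_\beta(p)=\min\{x:F_p(x)\ge\beta\}$. The symbol $\mathbb I\{\cdot\}$ is the indicator function, $\preceq$ is the positive semidefinite order, and $\mathrm I(\cdot\,;\cdot)$ is mutual information in nats.

## 2. Problem Description

We adopt the setting of Wen et al. (2025). Device $k\in[K]$ holds $n_k$ quantized calibration scores $S_{i,k}\in[M]$ with law $P_k$. All scores are independent, their total number is $n=\sum_kn_k$, and their pooled histogram is $\hat p$. The test score $S_{\rm test}$ is drawn independently from
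$$P=\sum_{k=1}^K\frac{n_k+1}{n+K}\,P_k .$$
A threshold $m\in[M]$ defines the prediction set of all labels whose quantized score is at most $m$. This set covers the true label when $S_{\rm test}\le m$.

A *linear scheme* of dimension $d\ge1$ consists of a shared seed $\omega$ independent of the data, a matrix $A_\omega\in[-1,1]^{d\times M}$, and a decoder $D_\omega:\mathbb R^d\to[M]$. All randomness of the scheme is part of $\omega$. The scheme may depend on all parameters other than the laws $P_k$. H-DCP corresponds to the identity matrix.

The devices run consensus to approximate $A_\omega\hat p$, and each applies $D_\omega$ to its own approximation. We call $v$ *admissible* if
$$\|v-A_\omega\hat p\|_\infty\le\Delta .$$
As in the analysis of H-DCP, the consensus error is treated as arbitrary subject to a norm bound. Some limit on precision is necessary, since one exact real number can encode the histogram of a finite sample.

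Let $m^-$ and $m^+$ be the smallest and largest values of $D_\omega(v)$ over admissible $v$. For a target $1-\alpha\in(0,1)$, we impose two requirements for all laws $P_1,\dots,P_K$ on $[M]$:
$$\Pr(S_{\rm test}\le m^-\mid\omega)\ge1-\alpha\qquad\text{for every }\omega,\tag{1}$$
$$\Pr\big(m^+\le q_{1-\alpha+\varepsilon}(P)\big)\ge\tfrac12 .\tag{2}$$
Condition (1) is marginal coverage for each seed. Condition (2) controls inefficiency. It says that, with probability $1/2$ over the seed and the data, the prediction set lies inside the ideal set for coverage $1-\alpha+\varepsilon$.

## 3. Background

### 3.1. Conformal Prediction with Pooled Scores

Let $\tau=(1-\alpha)(1+K/n)$. Lu et al. (2023, Theorem 4.3) show that the $\lceil(1-\alpha)(n+K)\rceil$-th smallest pooled score has coverage at least $1-\alpha$ under $P$. In our notation,
$$\Pr\big(S_{\rm test}\le q_\tau(\hat p)\big)\ge1-\alpha,\tag{3}$$
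where $q_\tau=M$ if $\tau>1$. Any threshold that is always at least $q_\tau(\hat p)$ inherits this guarantee.

### 3.2. Linear Sketches for Ranks

**Upper bounds:** The dyadic Count-Min sketch has one-sided error, and its size grows as $\varepsilon^{-1}\log^2M$ (Cormode and Muthukrishnan, 2005). The dyadic CountSketch may err in either direction. It needs only $O(\varepsilon^{-1}\log^{3/2}M\,\log^{3/2}(\varepsilon^{-1}\log M))$ counters (Wang et al., 2013).

**Lower bounds:** Bulanek et al. (2026) prove that rank queries on a stream of $n$ items with deletions need $\Omega(\varepsilon^{-1}\log(\varepsilon n)\log(\varepsilon M/\log(\varepsilon n)))$ bits. This bound has a single logarithm in $M$. For sketches built from matrix factorizations, they and Lin et al. (2026) obtain the exponent $3/2$, up to iterated logarithms. By the upper bound above, an argument that also applies to two-sided error cannot reach the exponent $2$.

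**Approximate rank:** Approximating every entry of the $N\times N$ triangular matrix of ones within a small constant requires rank $\Omega(\log^2N)$ (Kashin et al., 2018). The matrices that arise here are accurate only on average and may have arbitrarily large entries, so that result does not apply.

## 4. Sketch-based Distributed CP

This section gives the scheme that attains the optimal dimension, which we call sketch-based distributed CP (S-DCP). Its data structure is that of Cormode and Muthukrishnan (2005).

### 4.1. Description of S-DCP

Let $w=\lceil16L/\varepsilon\rceil$. The seed assigns an independent uniform bucket $h(E)\in[w]$ to every dyadic interval $E$ of levels with length $2^i$, $0\le i<L$. The summary contains:

- the empirical tail mass $\hat p(\{y>j2^L\})$, for each $1\le j\le\lceil M/2^L\rceil$;
- the total empirical mass of the intervals of length $2^i$ assigned to bucket $b$, for each $0\le i<L$ and $b\in[w]$.

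The set $\{y>x\}$ is the disjoint union of one stored tail and at most one dyadic interval of each length. Given an admissible $v$, let $T_v(x)$ be the sum of its entries for this tail and for the buckets of these intervals. The decoder is
$$D_\omega(v)=\min\{x\in[M]:\ 1-T_v(x)-(L+1)\Delta\ge\tau\},\tag{4}$$
with output $M$ if the set is empty.

When $M\le17L^2/\varepsilon$, we instead store all $M$ tails and let $T_v(x)$ be the entry for $\{y>x\}$.

### 4.2. Theoretical Guarantee

**Theorem 4.1 (Guarantee for S-DCP).** *Let $0<\varepsilon\le\alpha$. S-DCP has dimension at most $\min\{M,17L^2/\varepsilon\}$ and satisfies (1). It also satisfies (2) if $\Delta\le\varepsilon/(8(L+1))$ and $n\ge\max\{8K/\varepsilon,\,12/\varepsilon^2\}$.*

*Proof:* See Appendix A.1. ∎

To run the scheme, device $k$ starts from $Kn_k/n$ times the summary of its local histogram. In each coordinate, these $K$ initial values have Euclidean norm at most $K$. Suppose the symmetric consensus matrix $W$ satisfies $W\mathbf 1=\mathbf 1$ and $\|W-\mathbf{11}^T/K\|_2\le1-\varrho$. Then all local vectors are admissible after $\lceil\varrho^{-1}\ln(K/\Delta)\rceil$ iterations.

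## 5. Lower Bound for Linear Summaries

### 5.1. Nonnegative Matrices of Low Rank

By linear programming duality, a scheme satisfying (1) and (2) yields a nonnegative matrix of low rank and small mean that resembles $\mathbb I\{y>x\}$ near the diagonal. To analyze it, we add noise to both of its factors. The noise hides the row and column indices, while the product of its two covariances stays bounded.

**Proposition 5.1 (Dual Noises).** *Let $B$ be an entrywise nonnegative $N\times N$ matrix with rank $r\ge1$ and mean entry $\mu$. Write $B(x,y)=\langle u_x,v_y\rangle$ with $u_x,v_y\in\mathbb R^r$. There are random vectors $Z,Z'\in\mathbb R^r$, with invertible covariance matrices $\Sigma,\Sigma'$, such that $\Sigma'\preceq\Sigma^{-1}$ and*
$$\mathrm I(X;u_X+Z)\le2\sqrt{r\mu},\qquad\mathrm I(Y;v_Y+Z')\le2\sqrt{r\mu}.$$
*Here $X$ and $Y$ are uniform on $[N]$ and independent of the noises.*

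*Proof:* See Appendix A.2. ∎

The idea of comparing covariances on dual cones through a second-order optimality condition comes from Klartag (2018), who used it for Mahler volumes. We apply it to a shifted and penalized function, whose first-order condition also controls the two informations.

Now let $N$ be a multiple of $4^\ell$, with $\ell\ge1$. For $0\le j\le\ell$, partition $[N]$ into consecutive intervals of length $4^j$, and let $I_j(x)$ be the one containing $x$. A *local pair* $(X,Y)$ is drawn in three steps:

1. Choose $j$ uniformly from $[\ell]$.
2. Choose a uniform interval $I$ of the $j$-th partition.
3. Choose $X$ and $Y$ independently and uniformly from $I$.

**Proposition 5.2 (Rank versus Mean).** *Let $B$ be an entrywise nonnegative $N\times N$ matrix with rank $r$ and mean entry $\mu$. If a local pair satisfies*
$$\mathbb E\,\big|B(X,Y)-\mathbb I\{Y>X\}\big|\le\tfrac1{128},\tag{5}$$
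*then $r\mu\ge2^{-30}\ell^2$.*

*Proof:* See Appendix A.3. ∎

The proof tests $B$ at each scale against Haar-like functions, in the spirit of Roth (1954). It spreads the information over the digits of an index, as in communication lower bounds for the greater-than function (Miltersen et al., 1998). The test functions are centered given the noisy factors, which removes the need to bound the entries of $B$.

### 5.2. Main Result

**Theorem 5.3 (Dimension Lower Bound).** *Fix $\alpha\in(0,1)$ and let $\gamma=\min\{\alpha,1-\alpha\}$. There is $c_\alpha>0$ such that the following holds for all $M$, $K$ and local sample sizes. If $0<\varepsilon\le\gamma/2048$, $\Delta>0$ and $n\ge2\Delta^{-2}\ln(2M/\varepsilon)$, then every linear scheme satisfying (1) and (2) has*
$$d\ge c_\alpha\min\{M,\ L^2/\varepsilon\}.$$
*This holds even if (1) and (2) are required only when all the laws $P_k$ are equal.*

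*Proof:* See Appendix A.4. ∎

Whenever the assumptions of both hold, Theorems 4.1 and 5.3 determine the optimal dimension up to a factor depending only on $\alpha$. The argument also applies without sampling or consensus errors.

**Corollary 5.4 (One-Sided Rank Sketches).** *Let $0<\varepsilon\le2^{-12}$, and let $A_\omega$ be a random real $d\times M$ matrix with $d\ge1$. Let $\underline F(x)$ be an estimate computed from $(\omega,A_\omega p,x)$. Suppose that for every probability vector $p$ and every $x$:*

- *$\underline F(x)\le F_p(x)$ for every $\omega$;*
- *$\underline F(x)\ge F_p(x)-\varepsilon$ with probability at least $1/2$.*

*Then $d\ge c\min\{M,L^2/\varepsilon\}$ for an absolute constant $c>0$, and this order is attainable.*

*Proof:* See Appendix A.5. ∎

For fixed small $\varepsilon$ and growing $M$, this bound exceeds the size of the dyadic CountSketch. One-sided error is therefore provably more expensive than two-sided error for linear rank sketches.

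## 6. Conclusion

Under the stated conditions on sample size and consensus error, the histogram of H-DCP can be replaced by $\Theta(\min\{M,L^2/\varepsilon\})$ linear statistics while keeping coverage for every seed. No choice of statistics and decoder achieves a smaller order. The results leave open the dependence on $\alpha$ as $\alpha\to0$, and the optimal dimension when several consensus phases choose their statistics adaptively.

## A. Proofs of Main Results

### A.1. Proof of Theorem 4.1

Since $2^L\ge\varepsilon M$ and $L\ge2$, the hashed summary has dimension at most $\lceil1/\varepsilon\rceil+Lw\le17L^2/\varepsilon$.

Each bucket used by $T_v(x)$ holds the mass of the required interval plus the mass of the intervals that collide with it. Let $R_x\ge0$ be the total colliding mass over these buckets, with $R_x=0$ when all tails are stored. Then $\mathbb E[R_x\mid\hat p]\le L/w\le\varepsilon/16$. The sum $T_v(x)$ has at most $L+1$ terms, so every admissible $v$ satisfies
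$$F_{\hat p}(x)-R_x-2(L+1)\Delta\ \le\ 1-T_v(x)-(L+1)\Delta\ \le\ F_{\hat p}(x).\tag{6}$$
The right inequality gives $m^-\ge q_\tau(\hat p)$ for every seed. Hence (1) follows from (3).

For (2), let $x=q_{1-\alpha+\varepsilon}(P)$. The definition of $P$ gives $\mathbb EF_{\hat p}(x)\ge F_P(x)-K/n$. By Hoeffding's inequality, $F_{\hat p}(x)$ falls more than $\varepsilon/4$ below its mean with probability at most $e^{-n\varepsilon^2/8}\le1/4$. By Markov's inequality, $R_x>\varepsilon/4$ with probability at most $1/4$.

Outside these two events, the left side of (6) is at least
$$1-\alpha+\frac\varepsilon4-\frac Kn\ \ge\ 1-\alpha+\frac Kn\ \ge\ \tau .$$
By (4), this implies $m^+\le x$. ∎

### A.2. Proof of Proposition 5.1

**The cones.** Because $B$ has rank $r$, both $\{u_x\}$ and $\{v_y\}$ span $\mathbb R^r$. Let $C$ be the convex cone generated by the $u_x$, and let
$$C^*=\{z':\langle z',z\rangle\ge0\text{ for all }z\in C\}.$$
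Nonnegativity of $B$ means that every $v_y$ lies in $C^*$. Both cones therefore have nonempty interior, and neither contains a line. The averages $\bar u$ of the $u_x$ and $\bar v$ of the $v_y$ are interior to $C$ and $C^*$, respectively, and $\langle\bar u,\bar v\rangle=\mu>0$.

For $e\in\operatorname{int}C^*$ and $f\in\operatorname{int}C$, define
$$\Phi(e)=\ln\int_C\exp(-\langle e,z\rangle)\,dz,\qquad\Psi(f)=\ln\int_{C^*}\exp(-\langle f,z\rangle)\,dz .$$
Let $Z_e\in C$ and $Z'_f\in C^*$ have densities proportional to these integrands. The function $\Phi$ is smooth, with $\nabla\Phi(e)=-\mathbb EZ_e$ and positive definite Hessian $\operatorname{Cov}Z_e$. The same holds for $\Psi$ and $Z'_f$. Differentiating $\Phi(te)=\Phi(e)-r\ln t$ at $t=1$, and likewise for $\Psi$, gives
$$\langle e,\mathbb EZ_e\rangle=\langle f,\mathbb EZ'_f\rangle=r.\tag{7}$$

**A concave conjugate.** For $c\in\operatorname{int}C$, let
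$$H(c)=\min_{e\in\operatorname{int}C^*}\{\Phi(e)+\langle e,c\rangle\}.$$
The minimum is attained, for two reasons. First, the integral defining $\Phi$ diverges on $\partial C^*$, so $\Phi$ tends to $+\infty$ there by Fatou's lemma. Second, $\Phi(e)\ge-r\ln\|e\|-O(1)$, whereas $\langle e,c\rangle$ grows linearly in $\|e\|$ on $C^*$.

The minimizer $e(c)$ is unique and solves $\mathbb EZ_{e(c)}=c$. By the inverse function theorem, $H$ is smooth, with
$$\nabla H(c)=e(c),\qquad\nabla^2H(c)=-(\operatorname{Cov}Z_{e(c)})^{-1}.$$

Moreover, $H(c)\to-\infty$ as $c$ approaches any $c_0\in\partial C$. To see this, take a nonzero $g\in C^*$ with $\langle g,c_0\rangle=0$. For every $t>0$,
$$\limsup_{c\to c_0}H(c)\le\Phi(\bar v+tg)+\langle\bar v,c_0\rangle .$$
The right side tends to $-\infty$ as $t\to\infty$, by dominated convergence.

**Choice of the noises.** Put $a=\sqrt{r/\mu}\,\bar u$ and $b=\sqrt{r/\mu}\,\bar v$, so that $\langle a,b\rangle=r$. On $\operatorname{int}C$, consider
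$$\Theta(c)=H(c)+\Psi(c+a)-\langle b,c\rangle .$$
We have $\Psi(c+a)\le\Psi(a)$ and $H(c)\le\Phi(b/2)+\langle b,c\rangle/2$. Thus $\Theta$ tends to $-\infty$ both at infinity and at $\partial C$, and it has an interior maximizer $c$.

Set $e=e(c)$, $f=c+a$, $Z=Z_e$ and $Z'=Z'_f$. The second-order condition $\nabla^2\Theta(c)\preceq0$ is exactly $\Sigma'\preceq\Sigma^{-1}$. The first-order condition is
$$e=\mathbb EZ'+b .$$
By (7), $\langle e,c\rangle=\langle\mathbb EZ',f\rangle=r$. Therefore
$$\langle b,f\rangle=\langle e,f\rangle-r=\langle e,a\rangle=\langle\mathbb EZ',a\rangle+r\le\langle\mathbb EZ',f\rangle+r=2r .$$
The inequality uses $\mathbb EZ'\in C^*$ and $f-a\in C$. Dividing by $\sqrt{r/\mu}$ yields
$$\langle e,\bar u\rangle=\langle f,\bar v\rangle\le2\sqrt{r\mu}.$$

**Information.** For $u\in C$, the law of $u+Z$ is supported on $u+C\subseteq C$. On that set, its density relative to the law of $Z$ is the constant $\exp\langle e,u\rangle$. Its Kullback–Leibler divergence from the law of $Z$ is therefore $\langle e,u\rangle$.

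Mutual information is at most the average divergence from any fixed reference law. Hence
$$\mathrm I(X;u_X+Z)\le\langle e,\bar u\rangle\le2\sqrt{r\mu}.$$
The same argument on $C^*$ gives $\mathrm I(Y;v_Y+Z')\le\langle f,\bar v\rangle\le2\sqrt{r\mu}$. ∎

### A.3. Proof of Proposition 5.2

Condition (5) implies $B\ne0$. Draw a local pair $(X,Y)$ together with its interval $I$. Draw $Z$ and $Z'$ from Proposition 5.1, independently of each other and of $(I,X,Y)$. Put $U=u_X+Z$ and $V=v_Y+Z'$.

Let $Q_1,\dots,Q_4$ be the quarters of $I$ from left to right. Define
$$\chi=\mathbb I\{X\in Q_1\}-\mathbb I\{X\in Q_3\},\qquad\chi'=\mathbb I\{Y\in Q_2\}-\mathbb I\{Y\in Q_4\},$$
$$\xi=\mathbb E[\chi\mid I,U],\qquad\xi'=\mathbb E[\chi'\mid I,V].$$
We bound the following correlation from both sides:
$$\Lambda=\mathbb E\big[B(X,Y)(\chi-\xi)(\chi'-\xi')\big].$$

**The conditional means are small.** Given $I$, the variable $\chi$ has mean zero, is bounded by $1$, and depends only on the quarter containing $X$. Pinsker's inequality and the chain rule give
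$$\mathbb E\xi^2\le\frac2\ell\sum_{j=1}^\ell\mathrm I\big(I_{j-1}(X);U\mid I_j(X)\big)\le\frac2\ell\,\mathrm I(X;U)\le t^2,\qquad t^2:=\frac{4\sqrt{r\mu}}\ell .$$
In the same way, $\mathbb E\xi'^2\le t^2$.

**Upper bound on $\Lambda$.** Given $I$, the pairs $(X,Z)$ and $(Y,Z')$ are independent. Thus $\Lambda=\mathbb E\langle a_I,b_I\rangle$, where
$$a_I=\mathbb E[u_X(\chi-\xi)\mid I],\qquad b_I=\mathbb E[v_Y(\chi'-\xi')\mid I].$$
Write $u_X=(U-\mathbb EZ)-(Z-\mathbb EZ)$. Given $I$, the residual $\chi-\xi$ is orthogonal to every integrable function of $U$, and $\chi$ is independent of $Z$. It follows that
$$a_I=-\mathbb E[(Z-\mathbb EZ)(\chi-\xi)\mid I]=\mathbb E[(Z-\mathbb EZ)\,\xi\mid I].$$
By Cauchy–Schwarz, $\langle\theta,a_I\rangle^2\le\theta^T\Sigma\theta\;\mathbb E[\xi^2\mid I]$ for every $\theta\in\mathbb R^r$. Taking $\theta=\Sigma^{-1}a_I$, and arguing likewise for $b_I$, we obtain
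$$a_I^T\Sigma^{-1}a_I\le\mathbb E[\xi^2\mid I],\qquad b_I^T\Sigma'^{-1}b_I\le\mathbb E[\xi'^2\mid I].$$
The relation $\Sigma'\preceq\Sigma^{-1}$ is equivalent to $\Sigma\preceq\Sigma'^{-1}$. Hence
$$\Lambda\le\big(\mathbb E\,a_I^T\Sigma^{-1}a_I\big)^{1/2}\big(\mathbb E\,b_I^T\Sigma\,b_I\big)^{1/2}\le t^2.\tag{8}$$

**Lower bound on $\Lambda$.** Let $G=\mathbb I\{Y>X\}$. The product $G\chi\chi'$ is nonzero only on $Q_1\times Q_2$, $Q_1\times Q_4$ and $Q_3\times Q_4$. Its values there are $1$, $-1$ and $1$, so $\mathbb E[G\chi\chi']=1/16$. We also have
$$|(\chi-\xi)(\chi'-\xi')|\le4,\qquad|(\chi-\xi)(\chi'-\xi')-\chi\chi'|\le|\xi|+|\xi'|+|\xi\xi'| .$$
Replace $B(X,Y)$ by $G$ in $\Lambda$ using (5), and then remove $\xi$ and $\xi'$. This gives
$$\Lambda\ge\frac1{16}-\frac4{128}-2t-t^2.\tag{9}$$

Together, (8) and (9) give $2t+2t^2\ge1/32$. Hence $t\ge1/65$ and $t^2\ge2^{-13}$. By the definition of $t$, we conclude that $\sqrt{r\mu}\ge2^{-15}\ell$. ∎

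### A.4. Proof of Theorem 5.3

**Parameters.** We may assume $d\le M$. Let $C_1$ be a large constant depending only on $\gamma$, and put $\varepsilon'=\max\{\varepsilon,C_1/M\}$. If $\varepsilon'>\gamma/2048$, then $M<2048C_1/\gamma$, and the claim follows from $d\ge1$.

Otherwise, set
$$J=\lceil1/\varepsilon'\rceil,\qquad\ell=\left\lfloor\log_4\frac{M-1}J\right\rfloor,\qquad N=J4^\ell\le M-1 .$$
Then $\ell\ge\log_4(\varepsilon'M)-2$ and $\varepsilon'M\ge C_1$. We fix $C_1$ large enough to ensure
$$\ell\ge L/4\qquad\text{and}\qquad2^{-30}\gamma\ell^2\ge54.\tag{10}$$

**Hard distributions.** Let $\pi$ be uniform on $[N]$. For $x\in[N]$, let $\nu_x$ be the average of the uniform laws on $I_1(x),\dots,I_\ell(x)$. In a local pair, $X$ has law $\pi$, and $Y$ has law $\nu_x$ given $X=x$.

Let $p_x$ consist of $\frac\gamma4(\pi+\nu_x)$ together with additional masses at levels $1$ and $M$. These masses are chosen so that $p_x$ is a probability vector and
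$$F_{p_x}(x)=1-\alpha+\varepsilon'.$$
They are at least $1-\alpha-\gamma/2$ and $\alpha-\varepsilon'-\gamma/2$, respectively, so both are nonnegative.

**Step 1: many seeds certify the rank of $x$.** Call $\omega$ *good for $x$* if every probability vector $p$ with $A_\omega p=A_\omega p_x$ satisfies
$$F_p(x)\ge F_{p_x}(x)-2\varepsilon'.$$
We claim that a seed is good for $x$ with probability at least $1/4$.

Suppose all devices draw their scores from a common law $p$. For any fixed seed, Hoeffding's inequality gives
$$\Pr(A_\omega p\text{ is not admissible}\mid\omega)\le2d\,e^{-n\Delta^2/2}\le\varepsilon.\tag{11}$$
Apply (2) and (11) to $p=p_x$, noting that $q_{1-\alpha+\varepsilon}(p_x)\le x$. With probability at least $1/2-\varepsilon\ge1/4$, the seed satisfies $D_\omega(A_\omega p_x)\le x$.

Fix such a seed, and let $p$ be any probability vector with $A_\omega p=A_\omega p_x$. Under the common law $p$, inequality (11) shows that $m^-\le x$ with probability at least $1-\varepsilon$. Condition (1) for this seed now gives
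$$1-\alpha\le\Pr(S_{\rm test}\le m^-\mid\omega)\le F_p(x)+\varepsilon .$$
Since $\varepsilon\le\varepsilon'$, the seed is good for $x$.

**Step 2: certificates are minorants.** Let $\mathcal V_\omega$ be the span of the constant function and the rows of $A_\omega$, viewed as functions on $[M]$. Linear programming duality gives
$$\min_{p:\ A_\omega p=A_\omega p_x}F_p(x)=\max\big\{\langle p_x,g\rangle:\ g\in\mathcal V_\omega,\ g(y)\le\mathbb I\{y\le x\}\text{ for all }y\big\},$$
where $p$ ranges over probability vectors. Thus, if $\omega$ is good for $x$, there is $g_x\in\mathcal V_\omega$ whose error $\rho_x(y)=\mathbb I\{y\le x\}-g_x(y)$ is nonnegative and satisfies $\langle p_x,\rho_x\rangle\le2\varepsilon'$. In particular,
$$\langle\pi,\rho_x\rangle+\langle\nu_x,\rho_x\rangle\le\frac{8\varepsilon'}\gamma\le\frac1{256}.\tag{12}$$

**Step 3: a nonnegative matrix.** Draw $20$ independent seeds. A given $x$ has no good seed among them with probability at most $(3/4)^{20}<1/256$. We can therefore fix the seeds so that at most a $1/256$ fraction of the points $x\in[N]$ has no good seed.

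For these exceptional points, set $B(x,\cdot)=0$. For every other $x$ and for $y\in[N]$, set
$$B(x,y)=\mathbb I\{y\le\max I_\ell(x)\}-g_x(y)=\mathbb I\{y\in I_\ell(x),\ y>x\}+\rho_x(y).$$
The first expression shows that the rows of $B$ lie in the span of $J$ step functions and the $20$ spaces $\mathcal V_\omega$, restricted to $[N]$. Hence
$$r\le20d+1+J\le20d+3/\varepsilon'.$$
The second expression shows that $B$ is nonnegative. By (12), its mean entry satisfies
$$\mu\le\frac1J+\frac{8\varepsilon'}\gamma\le\frac{9\varepsilon'}\gamma .$$

A local pair always has $Y\in I_\ell(X)$. The exceptional rows contribute at most $1/256$ to the left side of (5), and by (12) so do the other rows. Proposition 5.2 therefore applies and gives
$$20d+\frac3{\varepsilon'}\ge\frac{2^{-30}\gamma\ell^2}{9\varepsilon'} .$$
By (10), it follows that
$$d\ge\frac{2^{-30}\gamma\,\ell^2}{360\,\varepsilon'} .$$
If $\varepsilon'=\varepsilon$, this is at least $c_\alpha L^2/\varepsilon$, because $\ell\ge L/4$. If $\varepsilon'=C_1/M$, it is at least $c_\alpha M$. ∎

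### A.5. Proof of Corollary 5.4

Follow Appendix A.4 with $\alpha=\gamma=1/2$, changing only Step 1. On input $p_x$, the estimate satisfies $\underline F(x)\ge F_{p_x}(x)-\varepsilon$ with probability at least $1/2$. Any $p$ with $A_\omega p=A_\omega p_x$ produces the same estimate, and this estimate cannot exceed $F_p(x)$. Such a seed is therefore good for $x$. Steps 2 and 3 use no bound on the entries of $A_\omega$, so the lower bound follows.

For the upper bound, take the summary of Section 4.1 with $\Delta=0$ and $\underline F(x)=1-T_v(x)$. Both required properties follow from (6) and Markov's inequality. ∎
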